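\documentclass[11pt,leqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\ulim}{\lim\nolimits_\omega}
\newcommand{\mean}{\frac{1}{|D|}\int_D}
\newcommand{\boxedeqn}[1]{\begin{equation}\boxed{\;#1\;}\end{equation}}

\begin{document}

\title{\textsc{On a finite-dimensional CAT(0) cube complex, a fixed power
of every composition of asymptotically regular firmly nonexpansive
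mappings is asymptotically regular}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
In Hilbert space, compositions and convex combinations of firmly
nonexpansive mappings inherit asymptotic regularity. Lytchak and Petrunin
showed that the statement on compositions fails in nonpositive curvature,
already for three projectors on a product of two trees. We determine the
extent of this failure on CAT(0) cube complexes of finite dimension $d$.
If $S$ is built from asymptotically regular firmly nonexpansive mappings
by finitely many compositions and convex combinations, then $S^N$ is
asymptotically regular for $N=2\operatorname{lcm}(1,\ldots,d)$. Neither
fixed points nor local compactness are assumed. More precisely, the
asymptotic periods that occur on such complexes are exactly the orders of
the signed permutations of $d$ letters. The proof rests on a conservation
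law for anisotropic energies along geodesic homotopies. Examples show that
on Hadamard manifolds and on Euclidean buildings no power need be
asymptotically regular.
\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 53C23; Secondary 20F65, 47H10, 90C25.

\noindent{\bfseries Keywords:}
Asymptotic regularity, CAT(0) cube complex, cyclic projections,
firmly nonexpansive mapping, Hadamard space, periodic orbit,
proximal mapping, signed permutation.}

\section{Introduction and Standing Assumptions}

Our setting is the following:
\boxedeqn{\text{$X$ is a CAT(0) cube complex with $1\leq\dim X\leq d<\infty$.}}
The cubes are Euclidean unit cubes, and $\rho$ is the induced length
metric. We do not assume that $X$ is locally finite. The space $X$ is a
\emph{Hadamard space}, i.e., a complete CAT(0) space. Examples include
Euclidean spaces, finite products of simplicial trees, and the spaces of
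phylogenetic trees of Billera, Holmes and Vogtmann \cite{BHV}. General
references are \cite{Bac} and \cite{BH}.

Write $t\mapsto(1-t)x\oplus ty$, $t\in[0,1]$, for the geodesic from $x$
to $y$. A mapping $T\colon X\to X$ is \emph{firmly nonexpansive} if
\begin{equation}\label{e:firm}
(\forall x,y\in X)(\forall t\in[0,1])\quad
\rho(Tx,Ty)\leq\rho\big((1-t)x\oplus tTx,(1-t)y\oplus tTy\big).
\end{equation}
In every Hadamard space this holds for the \emph{projector} $P_C$ onto a
nonempty closed convex set $C$, and for the \emph{proximal mapping}
$x\mapsto\operatorname{argmin}\big(f+\frac12\rho(x,\cdot)^2\big)$ of a
proper lower semicontinuous convex function $f$ (see \cite{ALL}). A
mapping $S$ is \emph{asymptotically regular} if
$\rho(S^nx,S^{n+1}x)\to0$ for every $x$. Given finitely many positive
weights $\lambda_i$ with sum $1$, the \emph{convex combination}
$\bigoplus_i\lambda_ix_i$ is the unique minimizer of
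$\sum_i\lambda_i\rho(\cdot,x_i)^2$. Mappings are combined pointwise.

Bauschke \cite{B03} proved that every composition of projectors in
Hilbert space is asymptotically regular. Bauschke, Mart\'{\i}n-M\'arquez,
Moffat and Wang \cite{BMMW} extended this to compositions and convex
combinations of asymptotically regular firmly nonexpansive mappings; see
\cite{BM} and \cite{Koh} for later developments. In Hadamard spaces there
are positive results for mappings with a common fixed point and for two
mappings whose composition has a fixed point \cite{ALN} (see also
\cite{Sip}), as well as for two projectors \cite{LP}. However, Lytchak
and Petrunin \cite{LP} found three projectors on a product of two trees
whose composition is not asymptotically regular, although its square is.
In another Hadamard space they found three projectors for which no power
of the composition is asymptotically regular.

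\emph{Our goal is to show that both theorems of \cite{BMMW} hold on $X$
after passing to a power that depends only on $d$, and to find the
smallest such power.}

The first main result (Theorem~\ref{t:main}) provides the power and
restricts the asymptotic period of each orbit. It follows from a
displacement formula (Theorem~\ref{t:formula}) in which the firmly
nonexpansive mappings are arbitrary. The second main result
(Theorem~\ref{t:sharp}) shows that every period not excluded in this way
occurs on a finite complex of dimension $d$. These results resemble the
bounds on periods of nonexpansive mappings for polyhedral norms (see
\cite{LN}). The reason must be different here, since no such bound holds
for all nonexpansive mappings even when $X=\RR^2$.

We now fix the remaining notation. First,
\boxedeqn{\begin{gathered}
\text{$\cS$ is the class of self-mappings of $X$ generated from the firmly}\\
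\text{nonexpansive ones by compositions and convex combinations,}
\end{gathered}}
and
\boxedeqn{\begin{gathered}
\text{$\cS_0$ is the class generated in the same way from the}\\
\text{asymptotically regular firmly nonexpansive mappings.}
\end{gathered}}
Next,
\boxedeqn{\text{$\Pi_d$ is the set of orders of signed $d\times d$
permutation matrices.}}
Thus $\Pi_1=\{1,2\}$, $\Pi_2=\{1,2,4\}$ and $\Pi_3=\{1,2,3,4,6\}$. The
set $\Pi_d$ contains all divisors of its elements. A signed cycle of
length $k$ has order $k$ or $2k$, and both occur. Hence the least common
multiple of $\Pi_d$ is
\boxedeqn{N_d:=2\operatorname{lcm}(1,2,\ldots,d).}
The \emph{defect} and the \emph{escape rate} of a nonexpansive mapping
$R$ are
\boxedeqn{\delta_R(x,y):=\rho(x,y)-\rho(Rx,Ry)\quad\text{and}\quad
\tau(R):=\lim_{n\to\infty}\tfrac1n\rho(x,R^nx).}
The limit exists by subadditivity and does not depend on $x$.

Finally, we shall use the standard CAT(0) inequalities
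\begin{gather}
\rho\big(z,(1-t)x\oplus ty\big)^2
\leq(1-t)\rho(z,x)^2+t\rho(z,y)^2-t(1-t)\rho(x,y)^2,\label{e:CN}\\
\rho\big((1-t)x\oplus ty,(1-t)x'\oplus ty'\big)
\leq(1-t)\rho(x,x')+t\rho(y,y').\label{e:conv}
\end{gather}
If $R$ is nonexpansive, then \eqref{e:CN} gives
\begin{equation}\label{e:mid}
\begin{aligned}
\rho\big(R((1-t)x\oplus ty),(1-t)Rx\oplus tRy\big)^2
&\leq t(1-t)\big(\rho(x,y)^2-\rho(Rx,Ry)^2\big)\\
&\leq\rho(x,y)\,\delta_R(x,y).
\end{aligned}
\end{equation}

\section{Properties of the Hyperplane Coordinates}

This section derives the conservation law behind our results. We start
from the basic geometry of cube complexes.

\begin{fact}\label{f:cube}
{\rm (See \cite{Sag} and \cite[Chapters~I.7 and II.5]{BH}.)}
The cubes of $X$ are isometrically embedded, and every geodesic consists
of finitely many straight segments lying in cubes. Every hyperplane $h$
separates $X$ into two components. The union of the cubes that meet $h$,
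called its carrier, is convex and isometric to $h\times[0,1]$.
\end{fact}

Let $\varphi_h\colon X\to[0,1]$ be the second coordinate on the carrier
of $h$, extended continuously by $0$ on one side and by $1$ on the other.
The functions $\varphi_h$ that are nonconstant on a given cube are its
Cartesian coordinates. Call a number \emph{fractional} if it lies in
$(0,1)$, and set
\begin{equation}
H(x):=\{h\mid\varphi_h(x)\text{ is fractional}\},\qquad
\chi(r):=\min\{\max\{r,0\},1\}.
\end{equation}
The set $H(x)$ has at most $d$ elements.

\begin{proposition}\label{p:coord}
Let $x,y\in X$. Then:
\begin{enumerate}
\item For every $h$, there are $a,v\in\RR$ such that
$\varphi_h((1-t)x\oplus ty)=\chi(a+tv)$ for all $t\in[0,1]$.
\item $\sum_h|\varphi_h(x)-\varphi_h(y)|^2\leq\rho(x,y)^2$.
\item $\rho(x,y)\leq\big(2d+\rho(x,y)^2\big)
\max_h|\varphi_h(x)-\varphi_h(y)|$.
\end{enumerate}
\end{proposition}
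\begin{proof}
(i): The geodesic lies in the carrier during a closed, possibly empty,
interval, and there $\varphi_h$ is affine in $t$. Elsewhere $\varphi_h$
is locally constant with value $0$ or $1$. Now use continuity.

(ii)\&(iii): At all but finitely many times, the speed of the geodesic is
the $\ell^2$ norm of the derivatives of the $\varphi_h$. Integration
gives (ii). Since each $\varphi_h$ is monotone along the geodesic, it
also gives $\rho(x,y)\leq\sum_h|\varphi_h(x)-\varphi_h(y)|$. At most $2d$
terms of this sum come from $H(x)\cup H(y)$. Every other nonzero term
equals $1$, and by (ii) there are at most $\rho(x,y)^2$ of those.
\end{proof}

Call a locally Lipschitz function $F\colon\RR^k\times\RR\to\RR$
\emph{admissible with constant $L$} if
\begin{equation}\label{e:hom}
(\forall c\in\RR)\quad F(c\xi,cv)=c^2F(\xi,v),
\end{equation}
and if each $F(\cdot,v)$ has an $L$-Lipschitz gradient and vanishes at
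$0$ together with this gradient. In that case,
$|\nabla_\xi F(\xi,v)|\leq L|\xi|$ and $|F(\xi,v)|\leq L|\xi|^2/2$.

Let $D$ be a closed ball in $\RR^k$, let $\Phi_0,\Phi_1\colon D\to X$ be
nonexpansive, and set $\Phi_t:=(1-t)\Phi_0\oplus t\Phi_1$. Each $\Phi_t$
is nonexpansive by \eqref{e:conv}. Let $D_h$ be the relatively open set
of those $s\in D$ for which $h\in H(\Phi_t(s))$ for some $t$. Only
countably many $D_h$ are nonempty, because $D\times[0,1]$ is separable.
On $D_h$ we have
\begin{equation}
\varphi_h(\Phi_t(s))=\chi\big(a_h(s)+tv_h(s)\big).
\end{equation}
Locally, $a_h$ and $v_h$ are linear combinations of two of the functions
$\varphi_h\circ\Phi_t$, so they are locally Lipschitz. Set
$\xi_h(s,t):=\nabla a_h(s)+t\nabla v_h(s)$ and
\begin{equation}
E_F(t):=\mean\sum_{h\in H(\Phi_t(s))}F\big(\xi_h(s,t),v_h(s)\big)\,ds.
\end{equation}
For $F(\xi,v)=|\xi|^2$ we simply write $E(t)$. This is the Dirichlet
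energy, whose convexity along geodesic homotopies is a classical tool
(see \cite{GS}). The next result says that if $E$ is nearly affine, then
every $E_F$ is nearly constant. The estimate does not involve the
distance between $\Phi_0$ and $\Phi_1$, which will allow us to work
without fixed points.

\begin{theorem}\label{t:cons}
Let $F$ be admissible with constant $L$, and set
$\Delta:=E(0)+E(1)-2E(\frac12)$. Then:
\begin{enumerate}
\item $E(t)\leq k$ for every $t\in[0,1]$.
\item $\displaystyle\Delta=\mean\int_0^1 2\min\{t,1-t\}
\sum_{h\in H(\Phi_t(s))}|\nabla v_h(s)|^2\,dt\,ds$.
\item $|E_F(t)-E_F(t')|\leq7L\sqrt{k\Delta}$ for all $t,t'\in[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
A locally Lipschitz function is differentiable almost everywhere, and its
gradient vanishes almost everywhere on any given level set. On the part
of $D_h$ where $v_h\neq0$, put $t_{h,j}:=(j-a_h)/v_h$ for $j\in\{0,1\}$.
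Almost every $s\in D$ therefore has the following properties, each
understood for the functions that are defined at $s$.
\begin{itemize}
\item[(a)] All $a_h$ and $v_h$ are differentiable at $s$.
\item[(b)] If two of the $t_{h,j}$ agree at $s$, then so do their
gradients.
\item[(c)] If $A$ and $B$ are finite and $\sum_{h\in A}v_h^2$ and
$\sum_{h\in B}v_h^2$ agree at $s$, then so do their gradients.
\end{itemize}
Fix such an $s$. With all sums taken over $H(\Phi_t(s))$, write
\[
I(t):=\sum F(\xi_h,v_h),\qquad e(t):=\sum|\xi_h|^2,\qquad
w(t):=\sum|\nabla v_h|^2.
\]

(i): By Proposition~\ref{p:coord}(ii), $e(t)$ is the squared
Hilbert--Schmidt norm of the derivative of a nonexpansive mapping on
$D$. Hence $e(t)\leq k$.

(ii)\&(iii): The set $H(\Phi_t(s))$ changes at only finitely many times.
Between these times,
\begin{equation}\label{e:der}
I'=\sum\langle\nabla_\xi F(\xi_h,v_h),\nabla v_h\rangle,\qquad
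|I'|\leq L\sqrt{kw},\qquad e''=2w,
\end{equation}
and $I'$ is Lipschitz with $|I''|\leq Lw$ almost everywhere.

We claim that the one-sided limits of $I$ agree at each time of change
$t_0\in(0,1)$, and likewise those of $I'$. Let $A$ be the set of
hyperplanes that leave at $t_0$, and $B$ the set of those that enter. The
geodesic $t\mapsto\Phi_t(s)$ has constant speed. Together with (c), this
yields
\begin{equation}\label{e:balance}
\sum_{h\in A}v_h^2=\sum_{h\in B}v_h^2\quad\text{and}\quad
\sum_{h\in A}v_h\nabla v_h=\sum_{h\in B}v_h\nabla v_h.
\end{equation}
For each $h\in A\cup B$, we have $v_h(s)\neq0$ and $t_{h,j}(s)=t_0$ for
some $j$. By (b), these functions $t_{h,j}$ have a common gradient
$-\sigma$ at $s$. Differentiating $a_h+t_{h,j}v_h=j$ gives
$\xi_h(s,t_0)=v_h\sigma$. By \eqref{e:hom}, at time $t_0$ we get
\[
F(\xi_h,v_h)=v_h^2F(\sigma,1)\quad\text{and}\quad
\nabla_\xi F(\xi_h,v_h)=v_h\nabla_\xi F(\sigma,1).
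\]
The claim now follows from \eqref{e:balance}.

Thus, after a modification at finitely many times, $I$ has a Lipschitz
derivative on $[0,1]$. The same holds for $e$, which is a special case.
For each fixed $t\in[0,1]$, the modification affects only a null set of
points $s$. Indeed, it adds terms for which $a_h(s)+tv_h(s)\in\{0,1\}$,
and $\xi_h(s,t)=0$ for almost every such $s$. So $E_F(t)$ and $E(t)$ are
unchanged.

Integration by parts gives
\[
\eta:=e(0)+e(1)-2e(\tfrac12)=\int_0^12\min\{t,1-t\}\,w(t)\,dt,
\]
and (ii) follows by averaging over $s$. Since
$\int_{1/4}^{3/4}w\leq2\eta$, \eqref{e:der} and the Cauchy--Schwarz
inequality yield $|I(\frac34)-I(\frac14)|\leq L\sqrt{k\eta}$. Moreover,
$I$ differs from its chord over $[0,1]$ by at most
$\int_0^1\min\{t,1-t\}|I''|\,dt\leq L\eta/2$. Hence
$|I(1)-I(0)|\leq2L\sqrt{k\eta}+2L\eta$. As $\eta\leq2k$, we obtain
\[
|I(t)-I(t')|\leq2L\sqrt{k\eta}+3L\eta\leq7L\sqrt{k\eta}.
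\]
Averaging over $s$ and applying Jensen's inequality proves (iii).
\end{proof}

\section{Asymptotic Translations}\label{s:trans}

In Hilbert space, a firmly nonexpansive mapping is a translation on any
set on which it preserves distances; an asymptotic form of this fact
underlies the work of Bruck and Reich \cite{BR}. We now study its
counterpart in $X$. From here on,
\boxedeqn{\text{$\omega$ is an ultrafilter on $\NN$ containing all sets
of density one.}}
If a nonnegative sequence has Ces\`aro means tending to $0$, then its
$\omega$-limit is $0$. Statements about the index $n$ in this section are
meant for $\omega$-almost all $n$.

Fix a sequence $(x_n)$ in $X$. The ultralimit $X_\omega$ consists of the
classes $y=[y_n]$ of sequences with $\sup_n\rho(x_n,y_n)<\infty$, and its
metric is $\rho(y,y'):=\ulim\rho(y_n,y_n')$. It is a CAT(0) space whose
geodesics are formed termwise (see \cite[Chapter~II.3]{BH}). In this
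section,
\boxedeqn{\text{$K$ is a convex subset of $X_\omega$ with more than one point.}}
Balls and open sets are taken in $K$. A function on a convex set is
\emph{affine} if it is affine along every geodesic. The use of affine
functions to detect Euclidean directions is familiar from the work of
Lytchak and Schroeder \cite{LS}. We need only the following elementary
observations.
\begin{itemize}
\item[(A1)] An affine function is determined by its values near any one
point. Hence, if a locally affine function is constant near one point of
a geodesic in its domain, then it is constant near every point of that
geodesic.
\item[(A2)] An affine function that is Lipschitz near one point is
Lipschitz. To see this, contract towards that point and use
\eqref{e:conv}.
\end{itemize}

\begin{definition}
A sequence $R=(R_n)$ of nonexpansive self-mappings of $X$ is an
\emph{asymptotic isometry} if $\ulim\delta_{R_n}(y_n,y_n')=0$ for all
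$y,y'\in K$. A pair $(P,Q)$ of asymptotic isometries is an
\emph{asymptotic translation} if the mappings
$R_{n,t}:=(1-t)P_n\oplus tQ_n$ satisfy
\begin{equation}\label{e:trans}
(\forall y,y'\in K)\quad
\ulim\,\sup_{t\in[0,1]}\delta_{R_{n,t}}(y_n,y_n')=0.
\end{equation}
\end{definition}

The distances $\rho(P_ny_n,Q_ny_n)$ are allowed to be unbounded. An
\emph{$\omega$-hyperplane} is a sequence $h=(h_n)$ of hyperplanes, where
sequences that agree $\omega$-almost everywhere are identified. For an
asymptotic isometry $R$, define
\begin{equation}
\varphi_h^R\colon K\to[0,1]\colon y\mapsto\ulim\varphi_{h_n}(R_ny_n).
\end{equation}

\begin{proposition}\label{p:limit}
Let $R$ be an asymptotic isometry. Then:
\begin{enumerate}
\item Each $\varphi_h^R$ is $1$-Lipschitz, and along every geodesic it
has the form $s\mapsto\chi(a+sb)$. In particular, it is determined by its
values near any point at which it is fractional.
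\item At each point, $\varphi_h^R$ is fractional for at most $d$
$\omega$-hyperplanes $h$.
\item The functions $\varphi_h^R$ separate the points of $K$.
\item Every nonempty open set contains an open ball $U$ on which each
$\varphi_h^R$ is either fractional throughout or constantly $0$ or $1$,
and on which the fractional ones are the coordinates of an isometric
embedding into a Euclidean space. Moreover, there are isometric
embeddings $J_n\colon U\to X$ with $\ulim\rho(J_ny,R_ny_n)=0$ for all
$y\in U$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Combine \eqref{e:mid} with Proposition~\ref{p:coord}(i)\&(ii). The
coefficients in Proposition~\ref{p:coord}(i) can be chosen bounded along
geodesics of bounded length, so they have finite $\omega$-limits.

(ii): Each set $H(R_ny_n)$ has at most $d$ elements.

(iii): Suppose that $\rho(z_n,z_n')$ is bounded and that
$\ulim(\varphi_{h_n}(z_n)-\varphi_{h_n}(z_n'))=0$ for every $h$. Choosing
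$h_n$ to attain the maximum in Proposition~\ref{p:coord}(iii), we see
that $\ulim\rho(z_n,z_n')=0$. Apply this to $R_ny_n$ and $R_ny_n'$.

(iv): In the given open set, choose $z$ at which the number of fractional
$\varphi_h^R$ is largest, and let $h^1,\ldots,h^r$ be the corresponding
$\omega$-hyperplanes. These remain fractional on a small ball $U$ about
$z$. By maximality and continuity, every other $\varphi_h^R$ is
constantly $0$ or $1$ on $U$.

In the smallest cube containing $R_nz_n$, round to the nearest integer
all coordinates of $R_nz_n$ other than those of $h_n^1,\ldots,h_n^r$.
This determines an $r$-dimensional face $c_n$. The largest rounding error
has $\omega$-limit $0$, since otherwise a further $\omega$-hyperplane
would be fractional at $z$. For $y\in U$, let $J_ny$ be the point of
$c_n$ with coordinates $\varphi_{h^j}^R(y)$, $1\leq j\leq r$. Then
$\ulim\varphi_{h_n}(J_ny)=\varphi_h^R(y)$ for every $h$. The argument for
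(iii) gives $\ulim\rho(J_ny,R_ny_n)=0$. Since $c_n$ is isometrically
embedded and $R$ is an asymptotic isometry, the coordinate map and the
$J_n$ are isometric.
\end{proof}

Now let $(P,Q)$ be an asymptotic translation, and set
\[
\psi_h(y,t):=\ulim\varphi_{h_n}(R_{n,t}y_n).
\]
Let $K_h$ be the open set of those $y$ for which $\psi_h(y,t)$ is
fractional for at least two values of $t$. By
Proposition~\ref{p:coord}(i),
\begin{equation}\label{e:av}
(\forall y\in K_h)(\forall t\in[0,1])\quad
\psi_h(y,t)=\chi\big(a_h(y)+tv_h(y)\big)
\end{equation}
for unique numbers $a_h(y)$ and $v_h(y)$. By
Proposition~\ref{p:limit}(i) at two fixed times, $a_h$ and $v_h$ are
locally affine on $K_h$.

\begin{proposition}\label{p:frame}
Let $h$ be an $\omega$-hyperplane and let $t,t'\in[0,1]$. Then:
\begin{enumerate}
\item $v_h$ is locally constant on $K_h$.
\item Suppose that $\psi_h(\cdot,t)$ is fractional and nonconstant on an
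open ball $B$. Then there are an open ball $U\subseteq B$, an
$\omega$-hyperplane $h'$ and $\alpha\neq0$ such that
$\psi_{h'}(\cdot,t')$ is fractional on $U$ and
$\psi_{h'}(\cdot,t')-\alpha\psi_h(\cdot,t)$ is constant on $U$.
\item If in addition $B\subseteq K_h$, then one can arrange in {\rm(ii)}
that $U\subseteq K_{h'}$ and $v_{h'}=\alpha v_h$ on $U$.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with a construction that works inside any nonempty open set.
Apply Proposition~\ref{p:limit}(iv) successively to $\Id$ and to
$(R_{n,\theta})_n$ for each $\theta\in\{0,\frac12,1,t,t'\}$. The
resulting ball is isometric to a convex subset of a Euclidean space. Take
a small closed ball $D$ about a point of its relative interior, and
identify $D$ with a closed ball in $\RR^k$. Here $k\geq1$, because $K$
has no isolated points. We have isometric embeddings $J_n\colon D\to X$
with $y=[J_ny]$. Apply Theorem~\ref{t:cons} to $P_nJ_n$ and $Q_nJ_n$, and
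denote the resulting quantities by $E_{F,n}$, $E_n$ and $\Delta_n$.

Fix one of the five times $\theta$. Let $h^1,\ldots,h^r$ be the
$\omega$-hyperplanes that are fractional on $D$ at time $\theta$, and let
$\xi^j$ be the constant gradient of $\psi_{h^j}(\cdot,\theta)$. These
functions form an isometric embedding, so $\sum_j|\xi^j|^2=k$. The
$1$-Lipschitz functions $\varphi_{h_n^j}\circ R_{n,\theta}J_n$ converge
along $\omega$ to $\psi_{h^j}(\cdot,\theta)$, uniformly on $D$. Thus they
are fractional on $D$, and by the divergence theorem the means of their
gradients $\xi_n^j$ tend to $\xi^j$. Let $b_n(s)\geq0$ be the
contribution of all other hyperplanes to the integrand of $E_n(\theta)$.
By Theorem~\ref{t:cons}(i),
\begin{equation}\label{e:strong}
\mean\Big(b_n+\sum_j|\xi_n^j-\xi^j|^2\Big)
\leq2k-2\sum_j\Big\langle\xi^j,\mean\xi_n^j\Big\rangle
\longrightarrow0\quad\text{along $\omega$.}
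\end{equation}
Consequently $\ulim E_n(\theta)=k$. It follows that $\ulim\Delta_n=0$,
and Theorem~\ref{t:cons}(iii) gives
\begin{equation}\label{e:equal}
\ulim E_{F,n}(t)=\ulim E_{F,n}(t')\quad\text{for every admissible $F$.}
\end{equation}

(i): Every point of $K_h$ is the centre of a ball on which $\psi_h$ is
fractional for all times in some nondegenerate interval
$[t_1,t_2]\subseteq(0,1)$. Construct $D$ inside this ball. On $D$, the
slopes $v_{h_n}$ converge uniformly along $\omega$ to the affine function
$v_h$. By Theorem~\ref{t:cons}(ii), their gradients tend to $0$ in
$L^2(D)$. Hence $v_h$ is constant on $D$, and by (A1) it is constant on
the whole ball.

(ii): Construct $D$ inside $B$. By (A1), the gradient $\xi$ of
$\psi_h(\cdot,t)$ on $D$ is nonzero. If $F$ does not depend on $v$, then
\eqref{e:strong} gives $\ulim E_{F,n}(\theta)=\sum_jF(\xi^j)$. Suppose
that no gradient at time $t'$ is a nonzero multiple of $\xi$. Take
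$F(z)=|z|^2\zeta(z/|z|)$, where $\zeta\geq0$ is smooth and even on the
unit sphere, positive in the direction of $\xi$, and zero in the
directions of the finitely many nonzero gradients at time $t'$. This $F$
is admissible, and it contradicts \eqref{e:equal}.

(iii): Shrink $D$ so that, for each of the finitely many $h^j$ at the
times $\theta\in\{t,t'\}$, either $D\subseteq K_{h^j}$ or
$D\cap K_{h^j}=\varnothing$. In the first case the slopes $v_{h_n^j}$
converge along $\omega$, uniformly on $D$, to the constant
$v^j:=v_{h^j}$. In the second case their absolute values tend uniformly
to $\infty$. Indeed, if the slopes were bounded at points $s_n\in D$,
then $\psi_{h^j}$ would be fractional at $[J_ns_n]\in D$ throughout an
interval of times containing $\theta$.

Consider admissible functions $F$ that vanish on a conical neighbourhood
of the $v$-axis. Since $|\xi_n^j|\leq1$, the terms of the second kind
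vanish, and \eqref{e:strong} yields
\[
\ulim E_{F,n}(\theta)=\sum_{j\colon D\subseteq K_{h^j}}F(\xi^j,v^j).
\]
The vector $(\xi,v_h)$ is not on the $v$-axis. We can therefore repeat
the argument for (ii) in $\RR^{k+1}$, with $\zeta$ supported near the two
directions $\pm(\xi,v_h)$. It shows that some $(\xi^j,v^j)$ at time $t'$
is a nonzero multiple of $(\xi,v_h)$.
\end{proof}

\begin{definition}
Let $R$ be an asymptotic isometry. A nonconstant affine function
$\ell\colon K\to\RR$ is \emph{$R$-cubical} if every nonempty open set
contains an open ball on which some $\varphi_h^R$ is fractional and
equals $\alpha\ell+\beta$, for some $\alpha\neq0$ and $\beta\in\RR$.
\end{definition}

We can now describe what an asymptotic translation does to the
coordinates. A nonconstant coordinate can move only if it comes from an
affine function defined on all of $K$.

\begin{theorem}\label{t:rigid}
Let $(P,Q)$ be an asymptotic translation. Then:
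\begin{enumerate}
\item A function is $P$-cubical if and only if it is $Q$-cubical.
\item If $\varphi_h^P$ is nonconstant and $\varphi_h^P\neq\varphi_h^Q$,
then $\varphi_h^P=\chi\circ\ell$ for a $P$-cubical function $\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Apply Proposition~\ref{p:frame}(ii) with $\{t,t'\}=\{0,1\}$.

(ii): \emph{Step 1: a change of time.}
By Proposition~\ref{p:limit}(i), there is $z\in K$ such that
$\varphi_h^P(z)$ is fractional and differs from $\varphi_h^Q(z)$. Choose
$\beta$ strictly between these two values, and choose $\theta_n\in[0,1]$
with $\varphi_{h_n}(R_{n,\theta_n}z_n)=\beta$. Replacing $Q_n$ by
$R_{n,\theta_n}$ preserves \eqref{e:trans} and does not affect the
desired conclusion. So we may assume that $z\in K_h$ and $v_h(z)\neq0$.

For any $\omega$-hyperplane $g$, put
\[
O_g:=\{y\in K_g\mid v_g(y)\neq0\}\quad\text{and}\quad
\ell_g:=a_g/v_g\ \text{ on $O_g$.}
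\]
By Proposition~\ref{p:frame}(i), $O_g$ is open and $\ell_g$ is locally
affine. Near $z$ we have $\varphi_h^P=v_h(z)\ell_h$. Hence $\ell_h$ is
not constant near $z$.

\emph{Step 2: following an $\omega$-hyperplane.}
Let $\gamma\colon[0,1]\to K$ be a geodesic with $\gamma(0)\in O_g$, and
let $\sigma$ be the initial slope of $\ell_g\circ\gamma$. Suppose that
$\psi_g(\gamma(0),t)$ is fractional and that $t$ and $t-\sigma$ lie in
$(0,1)$. We claim that $\gamma$ stays in $O_g$ and that
$\psi_g(\gamma(1),t-\sigma)$ is fractional.

Let $s^*$ be the supremum of those $s$ with $\gamma([0,s])\subseteq O_g$.
For $s<s^*$ and $\theta\in[0,1]$,
\[
\psi_g(\gamma(s),\theta)=
\chi\Big(v_g(\gamma(0))\big(\ell_g(\gamma(0))+\sigma s+\theta\big)\Big).
\]
By continuity this also holds for $s=s^*$. There the right side is
fractional and nonconstant for $\theta$ near $t-\sigma s^*\in(0,1)$.
Hence $\gamma(s^*)\in O_g$. Since $O_g$ is open, $s^*=1$, and the claim
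follows.

\emph{Step 3: changing the $\omega$-hyperplane.}
Suppose that $y\in O_g$ and that $\ell_g$ is not constant near $y$. We
claim that there is $g'$ such that $y\in O_{g'}$, the function
$\ell_{g'}-\ell_g$ is constant near $y$, and $\psi_{g'}(y,t')$ is
fractional for some $t'\in(\frac14,\frac34)$.

Choose a time $t$ and a ball $B\subseteq O_g$ about $y$ on which
$\psi_g(\cdot,t)$ is fractional and $|\ell_g-\ell_g(y)|<\frac14$.
Proposition~\ref{p:frame}(iii) provides $g'$ and $y'\in B\cap O_{g'}$
such that $\psi_{g'}(y',\frac12)$ is fractional and $\ell_{g'}-\ell_g$ is
constant near $y'$. Apply Step~2 to $g'$ along the geodesic from $y'$ to
$y$. Its slope is $\ell_g(y)-\ell_g(y')$, which has absolute value less
than $\frac14$. Together with (A1), this proves the claim.

\emph{Step 4: extension to $K$.}
For $y\in K$, let $\gamma_y$ be the geodesic from $z$ to $y$, let
$\sigma(y)$ be the initial slope of $\ell_h\circ\gamma_y$, and set
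$u(y):=\ell_h(z)+\sigma(y)$. Then $u=\ell_h$ near $z$.

Fix $y$ and an integer $M>4|\sigma(y)|$. Apply Steps~3 and 2 alternately
on the $M$ equal pieces of $\gamma_y$; by (A1), the functions obtained
remain nonconstant near each point reached. This produces
$\omega$-hyperplanes $g^1,\ldots,g^M$ and functions
$u_i=\ell_{g^i}+\text{const}$ such that
\[
\gamma_y\big([\tfrac{i-1}M,\tfrac iM]\big)\subseteq O_{g^i},\qquad
u_1=\ell_h\text{ near }z,\qquad
u_{i+1}=u_i\text{ near }\gamma_y(\tfrac iM)\ \ (i<M).
\]
By \eqref{e:conv}, the same relations hold for $\gamma_{y'}$ whenever
$y'$ is close to $y$. The $u_i$ then fit together to an affine function
along $\gamma_{y'}$, which agrees initially with $\ell_h$. Therefore
$u(y')=u_M(y')$. We have shown that near each point of $K$, the function
$u$ differs by a constant from some $\ell_g$. In particular, $u$ is
locally affine and hence affine.

\emph{Step 5: conclusion.}
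By Step~4 and \eqref{e:av}, every nonempty open set contains a ball on
which some $\psi_g(\cdot,t)$ is fractional and equals a nonzero multiple
of $u$ plus a constant. Proposition~\ref{p:frame}(ii) with $t'=0$ shows
that $u$ is $P$-cubical. So is $\ell:=v_h(z)u$. Since $\varphi_h^P=\ell$
near $z$, Proposition~\ref{p:limit}(i) gives
$\varphi_h^P=\chi\circ\ell$ on $K$.
\end{proof}

\section{Composition and Convex Combination}

Here we show that each member of $\cS$ is joined to the identity by
geodesic homotopies with controlled defect, and that the members of
$\cS_0$ have escape rate zero. This section is valid in every Hadamard
space.

\begin{fact}\label{f:had}
{\rm (See \cite{St} for (i) and (ii), and \cite{ALN} for (iii).)}
For all points of $X$:
\begin{enumerate}
\item $\rho\big(\bigoplus_i\lambda_ix_i,\bigoplus_i\lambda_iy_i\big)
\leq\sum_i\lambda_i\rho(x_i,y_i)$.
\item $\rho(o,y)^2+\rho(q,x)^2\leq
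\rho(o,x)^2+\rho(q,y)^2+2\rho(o,q)\rho(x,y)$.
\item If $T$ is firmly nonexpansive, then
\[
2\rho(Tx,Tz)^2\leq
\rho(x,Tz)^2+\rho(z,Tx)^2-\rho(x,Tx)^2-\rho(z,Tz)^2.
\]
\end{enumerate}
\end{fact}

By (i), every member of $\cS$ is nonexpansive.

\begin{proposition}\label{p:chain}
Let $S\in\cS$. Then there are $\kappa\geq1$ and nonexpansive mappings
$R^0=\Id,R^1,\ldots,R^m=S$ such that
\begin{equation}\label{e:chain}
(\forall j\in\{1,\ldots,m\})(\forall t\in[0,1])\quad
\delta_{(1-t)R^{j-1}\oplus tR^j}\leq\kappa\,\delta_S.
\end{equation}
(The superscripts on $R$ are indices.)
\end{proposition}
\begin{proof}
We use induction on the construction of $S$. If $S$ is firmly
nonexpansive, then $m=\kappa=1$ works by \eqref{e:firm}.

Let $S=S_2S_1$. Take the chain of $S_1$, followed by the chain of $S_2$
composed on the right with $S_1$. The estimate follows from the identity
$\delta_{RS_1}(x,y)=\delta_{S_1}(x,y)+\delta_R(S_1x,S_1y)$.

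For convex combinations, let $b=\bigoplus_i\lambda_ix_i$, let
$t\in(0,1)$, and set $x_i':=(1-t)x_i\oplus tb$. For every $z$,
\[
\rho(z,x_i)^2\leq\big(\rho(z,x_i')+t\rho(b,x_i)\big)^2
\leq\frac{\rho(z,x_i')^2}{1-t}+t\rho(b,x_i)^2.
\]
Summing and using the minimality of $b$, we get
\[
\sum_i\lambda_i\rho(z,x_i')^2\geq(1-t)^2\sum_i\lambda_i\rho(b,x_i)^2
=\sum_i\lambda_i\rho(b,x_i')^2.
\]
Thus $b=\bigoplus_i\lambda_ix_i'$, which is also clear for
$t\in\{0,1\}$. Now let $S=\bigoplus_i\lambda_iS_i$. The mappings
$S_{i,t}:=(1-t)S_i\oplus tS$ are nonexpansive, and
$S=\bigoplus_i\lambda_iS_{i,t}$. By Fact~\ref{f:had}(i),
$\lambda_1\delta_{S_{1,t}}\leq\sum_i\lambda_i\delta_{S_{i,t}}
\leq\delta_S$ for all $t\in[0,1]$. It therefore suffices to append $S$ to
the chain of $S_1$ and to divide $\kappa$ by $\lambda_1$.
\end{proof}

\begin{proposition}\label{p:zero}
Let $S\in\cS_0$. Then $\tau(S)=0$.
\end{proposition}
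\begin{proof}
Fix $o\in X$ and consider the property
\begin{equation}\label{e:Z}
(\forall\varepsilon>0)(\exists r>0)(\forall x\in X)\quad
\rho(o,Sx)\leq\max\{\rho(o,x),r\}+\varepsilon.
\end{equation}
It implies $\rho(o,S^no)\leq r+n\varepsilon$, and hence $\tau(S)=0$. It
passes to compositions and, by Fact~\ref{f:had}(i), to convex
combinations. So it remains to verify \eqref{e:Z} for an asymptotically
regular firmly nonexpansive mapping $T$.

Choose $z$ with $\rho(z,Tz)\leq\varepsilon$. Put $q:=Tz$, $c:=\rho(o,q)$
and $y:=Tx$. Fact~\ref{f:had}(iii) and the triangle inequality for
$\rho(z,y)$ give
\[
\rho(q,y)^2\leq\rho(q,x)^2-\rho(x,y)^2+2\varepsilon\rho(q,y).
\]
Add Fact~\ref{f:had}(ii) and use $2c\rho(x,y)-\rho(x,y)^2\leq c^2$ to get
\[
\rho(o,y)^2\leq\rho(o,x)^2+c^2+2\varepsilon\big(c+\rho(o,y)\big).
\]
With $r:=(c+\varepsilon)^2/(2\varepsilon)$, this yields
\[
\rho(o,Tx)\leq\varepsilon+\sqrt{\rho(o,x)^2+(c+\varepsilon)^2}
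\leq\max\{\rho(o,x),r\}+2\varepsilon.\qedhere
\]
\end{proof}

\section{Asymptotic Regularity}

For a single firmly nonexpansive mapping, the step lengths of every orbit
converge to the escape rate (see \cite{ALL}). The same holds for
compositions of such mappings in Hilbert space \cite{BR}. On $X$, the
steps have to be taken in groups.

\begin{theorem}\label{t:formula}
Let $S\in\cS$ and $x\in X$. Then there is $p\in\Pi_d$ such that
\begin{equation}
\lim_{n\to\infty}\rho(S^nx,S^{n+p}x)=p\,\tau(S).
\end{equation}
\end{theorem}
\begin{proof}
Set $x_n:=S^nx$ and form $X_\omega$ with these base points. For each $p$,
the sequence $\rho(x_n,x_{n+p})$ is nonincreasing; denote its limit by
$L_p$. The triangle inequality gives $L_p\geq p\tau(S)$, so only the
reverse inequality is needed.

\emph{Step 1: an invariant convex set.}
Call $(y_n)$ an \emph{almost orbit} if $\rho(x_n,y_n)$ is bounded and the
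Ces\`aro means of $\rho(Sy_n,y_{n+1})$ tend to $0$. Let
$K\subseteq X_\omega$ be the set of points represented by almost orbits.
For two almost orbits,
\[
0\leq\delta_S(y_n,y_n')\leq\rho(y_n,y_n')-\rho(y_{n+1},y_{n+1}')
+\rho(Sy_n,y_{n+1})+\rho(Sy_n',y_{n+1}').
\]
Thus the Ces\`aro means of $\delta_S(y_n,y_n')$ tend to $0$. By
\eqref{e:mid}, \eqref{e:conv} and the Cauchy--Schwarz inequality,
$((1-t)y_n\oplus ty_n')_n$ is again an almost orbit. Hence $K$ is convex.
By the choice of $\omega$,
\begin{equation}\label{e:defect}
\ulim\delta_S(y_n,y_n')=0\quad\text{and}\quad[Sy_n]=[y_{n+1}].
\end{equation}
Shifting an almost orbit in either direction produces an almost orbit.
Therefore $G[y_n]:=[Sy_n]$ defines an isometry of $K$ onto itself. If $K$
is a singleton, then $L_1=0$ and we take $p=1$. Otherwise
Section~\ref{s:trans} applies.

Regard the mappings $R^0,\ldots,R^m$ of Proposition~\ref{p:chain} as
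constant sequences. By \eqref{e:chain} and \eqref{e:defect}, each pair
$(R^{j-1},R^j)$ is an asymptotic translation. By
Theorem~\ref{t:rigid}(i), the $R^j$-cubical functions are the same for
all $j$; we call them \emph{cubical}. Note also that
\begin{equation}\label{e:G}
\varphi_h^S=\varphi_h^{\Id}\circ G\quad\text{for every $h$.}
\end{equation}

\emph{Step 2: a signed permutation.}
Call cubical functions $\ell$ and $\ell'$ \emph{equivalent} if
$\ell'=\alpha\ell+\beta$ for some constants $\alpha\neq0$ and $\beta$.
Let $\ell_1,\ldots,\ell_r$ be pairwise inequivalent. Applying the
definition $r$ times, we find one ball on which each $\ell_i$ is, up to
such constants, a fractional coordinate $\varphi^{\Id}_{h^i}$. By (A1)
the $h^i$ are distinct. Proposition~\ref{p:limit}(ii) now gives
$r\leq d$.

Take a maximal such family, possibly empty. By (A2), we may normalize
each $\ell_i$ to have Lipschitz constant exactly $1$. Since $\ell_i$ is
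$S$-cubical, \eqref{e:G} shows that $\ell_i\circ G^{-1}$ is
$\Id$-cubical. It has Lipschitz constant $1$ as well. Hence
\[
\ell_i\circ G^{-1}=\pm\ell_{\pi(i)}+\text{const}
\]
for a permutation $\pi$ of $\{1,\ldots,r\}$. Let $p\in\Pi_d$ be the order
of this signed permutation, with $p=1$ if $r=0$. Then
\begin{equation}\label{e:shift}
\text{$\ell\circ G^p-\ell$ is constant for every cubical function $\ell$.}
\end{equation}

\emph{Step 3: the orbits of $G^p$ are straight.}
Fix $h$ and write $\varphi:=\varphi_h^{\Id}$. We claim that either
$\varphi\circ G=\varphi$, or $\varphi=\chi\circ\ell$ with $\ell$ cubical.
Indeed, suppose that $\varphi\circ G\neq\varphi$. Then $\varphi$ is
nonconstant, and by \eqref{e:G} there is a first $j$ with
$\varphi_h^{R^j}\neq\varphi$. Theorem~\ref{t:rigid}(ii), applied to
$(R^{j-1},R^j)$, gives the claim.

Let $y\in K$, let $M\geq1$ be an integer, and put
$z:=(1-\frac1M)y\oplus\frac1MG^{Mp}y$. If $\varphi\circ G=\varphi$, then
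$\varphi$ has equal values at $y$ and $G^{Mp}y$. It is monotone on the
geodesic between them, so $\varphi(z)=\varphi(y)=\varphi(G^py)$. If
$\varphi=\chi\circ\ell$ with $\ell$ cubical, then $\ell(z)=\ell(G^py)$ by
\eqref{e:shift}, so again $\varphi(z)=\varphi(G^py)$. Since $h$ was
arbitrary, Proposition~\ref{p:limit}(iii) shows that $z=G^py$. Hence
$\rho(y,G^{Mp}y)=M\rho(y,G^py)$.

For $y=[x_n]$, this gives $ML_p=L_{Mp}\leq\rho(x,S^{Mp}x)$. Divide by $M$
and let $M\to\infty$ to obtain $L_p\leq p\tau(S)$.
\end{proof}

The \emph{asymptotic period} of $x$ under $S$ is the least integer
$p\geq1$ for which $\rho(S^nx,S^{n+p}x)\to0$, provided that one exists.
The integers with this property are closed under sums and positive
differences, so they are exactly the multiples of the least one. Our
first main result is now immediate.

\begin{theorem}\label{t:main}
Let $S$ be obtained from asymptotically regular firmly nonexpansive
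mappings on $X$ by finitely many compositions and convex combinations.
Then:
\begin{enumerate}
\item Every point has an asymptotic period, and this period lies in
$\Pi_d$.
\item $S^{N_d}$ is asymptotically regular.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): By Proposition~\ref{p:zero} and Theorem~\ref{t:formula}, the
asymptotic period exists and divides an element of $\Pi_d$. Hence it
belongs to $\Pi_d$.

(ii): Every element of $\Pi_d$ divides $N_d$.
\end{proof}

\begin{corollary}\label{c:conv}
Suppose that $X$ is locally finite and that $S\in\cS$ has a bounded
orbit. Then for every $x\in X$ there is $p\in\Pi_d$ such that
$(S^{pn}x)_{n\in\NN}$ converges to a fixed point of $S^p$.
\end{corollary}
\begin{proof}
All orbits are bounded, so $\tau(S)=0$. Take $p$ from
Theorem~\ref{t:formula}. Closed balls of $X$ are compact, so $(S^{pn}x)$
has a cluster point $z$, and $S^pz=z$ by continuity. The distances
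$\rho(S^{pn}x,z)$ are nonincreasing, and therefore tend to $0$.
\end{proof}

For projectors we obtain the counterpart of Bauschke's theorem
\cite{B03}.

\begin{example}
Let $S=P_{C_m}\cdots P_{C_1}$, where the $C_i$ are arbitrary nonempty
closed convex subsets of $X$. Projectors are idempotent and hence
asymptotically regular. By Theorem~\ref{t:main}, $S^{N_d}$ is
asymptotically regular, whatever the number of sets. On a square complex,
for instance, this holds for $S^4$. If $X$ is locally finite, as the tree
spaces of \cite{BHV} are, and if one $C_i$ is bounded, then by
Corollary~\ref{c:conv} every orbit of $S$ approaches a periodic orbit
with period in $\Pi_d$.
\end{example}

\section{Optimality}

Our examples are obtained by sliding a flat set around a closed path.
Part~(ii) below, which passes to a product in order to obtain projectors,
is modelled on the example of Lytchak and Petrunin \cite{LP} in a product
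of two trees.

\begin{proposition}\label{p:slide}
Let $Y$ be a Hadamard space, and let $Z\subseteq Y$ be identified
isometrically with a convex subset of $\RR^k$. Let $B$ and $B':=B+e$ be
nonempty compact convex centrally symmetric subsets of $Z$. Write
$\bar x$ for the reflection of $x\in B$ in the centre of $B$, set
$\widehat B:=\{(x,\bar x)\mid x\in B\}\subseteq Y\times Y$, and define
$\widehat{B'}$ likewise. Then:
\begin{enumerate}
\item There is an asymptotically regular proximal mapping $T$ on $Y$ with
$Tx=x+e$ for all $x\in B$.
\item $P_{\widehat{B'}}(x,\bar x)=(x+e,\bar x+e)$ for all $x\in B$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Let $f$ equal $-\langle e,\cdot\rangle$ on $B'$ and $+\infty$
elsewhere, and let $T$ be its proximal mapping. For $x\in B$, the point
$Tx$ minimizes $|y-x-e|^2$ over $y\in B'$, so $Tx=x+e$. A minimizer $q$
of $f$ is a fixed point of $T$. Fact~\ref{f:had}(iii) gives
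$\rho(y,Ty)^2\leq\rho(y,q)^2-\rho(Ty,q)^2$ for all $y$. Summing along an
orbit proves asymptotic regularity.

(ii): Inside the flat convex set $Z\times Z$ we have
$\widehat{B'}=\widehat B+(e,e)$, and $(e,e)$ is orthogonal to every
vector $(u,-u)$.
\end{proof}

Our second main result is the converse of Theorem~\ref{t:main}.

\begin{theorem}\label{t:sharp}
For every $d\geq1$, there is a finite CAT(0) cube complex $Y$ of
dimension $d$ such that, for each $p\in\Pi_d$:
\begin{enumerate}
\item Some composition of asymptotically regular proximal mappings on $Y$
has a periodic point of least period $p$.
\item Some composition of projectors on $Y\times Y$ has a periodic point
of least period $p$.
\end{enumerate}
Consequently, over all complexes of dimension at most $d$, the asymptotic
periods of members of $\cS_0$ are exactly the elements of $\Pi_d$, and
$N_d$ in Theorem~\ref{t:main}(ii) can be replaced only by its multiples.
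\end{theorem}
\begin{proof}
Let $V$ consist of three unit edges with a common vertex. Let $W$ consist
of five unit squares arranged cyclically around a vertex. Both are
CAT(0), and so are
\[
Y_0:=V\times[0,1]^{d-1}\quad\text{and}\quad
Y_i:=[0,1]^{i-1}\times W\times[0,1]^{d-i-1}\quad(1\leq i<d).
\]
Choose one edge of $V$ and one square of $W$. This singles out a copy of
$c:=[0,1]^d$ in each $Y_i$. Glue $Y_0,\ldots,Y_{d-1}$ along $c$. The
result $Y$ is a CAT(0) cube complex in which each $Y_i$ is convex (see
\cite[Chapter~II.11]{BH}). Two $d$-cubes of $Y_i$ with a common facet
form a flat convex box. By Proposition~\ref{p:slide}(i), we can slide
either cube onto the other.

In $V$, a slide to the next edge replaces the distance $a$ from the
central vertex by $1-a$. Three slides thus return $c$ to itself with its
first coordinate reflected. In $W$, use as coordinates on each square its
two edges at the central vertex, in cyclic order. A slide to the next
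square is then the map $(a,b)\mapsto(b,1-a)$, which has order four. Five
slides in $Y_i$ thus return $c$ to itself with a quarter turn in the
coordinates $i$ and $i+1$.

The quarter turns induce all adjacent transpositions of the coordinate
axes. Together with the reflection, they generate the full symmetry group
of $c$, which is the group of signed permutations. This group is finite,
so each element is a product of these generators. Choose an element of
order $p$ and a point of $c$ with trivial stabilizer. This proves (i).
Performing the same slides with Proposition~\ref{p:slide}(ii) proves
(ii). The final statement follows from (i) and Theorem~\ref{t:main}.
\end{proof}

\begin{remark}
For projectors alone and $d\geq2$, Theorems~\ref{t:main} and
\ref{t:sharp} place the set of asymptotic periods in dimension at most
$d$ between $\Pi_{\lfloor d/2\rfloor}$ and $\Pi_d$. We have not
determined this set exactly. Nor does our proof give an explicit rate of
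convergence.
\end{remark}

Two last examples show that finite dimension without the cubical
structure is not enough, even in very regular spaces. They complement the
second example of \cite{LP}.

\begin{example}[Hadamard manifolds]
Let $Y$ be the plane with the metric $dr^2+f(r)^2d\theta^2$, where $f$ is
smooth and convex, $f(r)=r$ near $0$, and $f$ is affine with irrational
slope $\alpha>1$ for $r\geq1$. The curvature $-f''/f$ is nonpositive and
vanishes for $r\geq1$. Parallel transport around the circle $r=2$ is a
rotation through $\pm2\pi\alpha$. Slide a small disc around this circle
in finitely many short steps, each inside a flat ball. By
Proposition~\ref{p:slide}, a composition of asymptotically regular
proximal mappings on the smooth Hadamard surface $Y$ restricts to an
irrational rotation of a disc. So does a composition of projectors on the
smooth Hadamard $4$-manifold $Y\times Y$. No power of either composition
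is asymptotically regular.
\end{example}

\begin{example}[Euclidean buildings]
Give each edge of the incidence graph of the real projective plane the
length $\pi/3$. The graph then has girth $2\pi$, and the Euclidean cone
$Y$ over it is a Hadamard space, namely a two-dimensional conical
Euclidean building. For a vertex $a$, consider the point at distance $1$
from the apex on the ray of $a$. From this point draw a unit segment
perpendicular to the ray in each adjacent sector. Let $C_a$ be the union
of these segments, which we call its legs.

Let $a$ be a point and $b$ a line not through $a$. The paths of length
$\pi$ from $a$ to $b$ form an isometrically embedded subgraph, because
any two of them form a shortest cycle. The cone over this subgraph is
convex, and it is the product of $\RR$ with a union of rays sharing one
endpoint. The sets $C_a$ and $C_b$ are the unit balls about that endpoint
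in the slices at heights $1$ and $-1$. Hence they are closed and convex,
and their projectors exchange the leg of $C_a$ labelled by a line $l$
through $a$ with the leg of $C_b$ labelled by the point $l\cap b$.

Now take distinct parallel lines $b,b'$ of the affine plane, and distinct
points $a,a'$ at infinity that lie on neither line. The composition
$S:=P_{C_b}P_{C_{a'}}P_{C_{b'}}P_{C_a}$ permutes the legs of $C_b$ by two
successive parallel projections in different directions, that is, by a
nonzero translation of $b$. If $x$ is the tip of a leg labelled by a
finite point of $b$, then $\rho(S^nx,S^{n+p}x)=2$ for all $n$ and all
$p\geq1$. So no power of $S$ is asymptotically regular.
\end{example}

\end{document}
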